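# Average-Hard Attention Transformers Need Zero, One, or Nearly Linearly Many Averages to Decide a Regular Language

Claude

*Autonomous unpublished manuscript*

## Abstract

An average-hard attention head copies a vector when one position has the highest score, and takes an average when several positions tie. Strobl (2023) shows that transformers built from such heads decide only languages in uniform $\mathsf{TC}^0$, whereas without ties they stay within $\mathsf{AC}^0$. This paper asks how many averages a language requires. We prove that a regular language needs none, exactly one, or $\Omega(n/\log n)$ of them, and that a decidable condition on its syntactic morphism tells which. The last bound is tight for solvable languages. Outside the regular languages, the number of averages gives a hierarchy that is strict up to constant factors. The lower bounds are unconditional and hold for unmasked transformers of every constant depth with arbitrary scoring functions.

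## 1 Introduction

Circuit complexity distinguishes two kinds of hard attention by how they treat ties. Transformers that break every tie cannot compute parity (Hahn, 2020) and are confined to $\mathsf{AC}^0$ (Hao et al., 2022). Transformers that average over the tied positions can count, and Merrill et al. (2022) placed them in $\mathsf{TC}^0$. Strobl (2023) made this bound uniform in the log-precision framework of Merrill and Sabharwal (2023), where a scoring function may be any linear-space computable function. Chiang (2024) sharpened the uniformity for standard components.

In Strobl's circuit for an attention head, only the summation level needs majority gates, and it is repeated at each of the $n$ positions. We want to know how many of these summations a language really needs. For parity, one suffices. The construction of Liu et al. (2023) for solvable automata takes a different average at every position. To our knowledge, it was not known whether any regular language needs two.

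Our main contribution is a classification of the regular languages by this measure (Theorem 2 and Table 1). If a regular language can be decided with $o(n/\log n)$ averages, it can be decided with a single one. Consider, for example, strings over $\{a,c,\#\}$, and count the segments between consecutive $\#$'s that contain an odd number of $a$'s. Testing this count modulo 2 takes one average. Testing it modulo 3 takes $\Theta(n/\log n)$ averages, and no constant number of additional layers reduces this. The gap is special to regular languages, since the intermediate growth rates occur for other languages (Theorem 3).

| Stable monoid | Implied by previous work | This paper |
|---|---|---|
| aperiodic | $0$ | $0$ |
| additive, not aperiodic | between $1$ and $O(n)$ | $1$ |
| solvable, not additive | between $1$ and $O(n)$ | $\Theta(n/\log n)$ |
| not solvable | at least $1$ | $\Omega(n/\log n)$ |

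*Table 1: Unconditional bounds on the number of averages needed for a regular language. The monoid classes are defined in Section 2.2. That exactly the first row needs no averages follows from Barrington et al. (1992), Hao et al. (2022) and Barceló et al. (2024).*

These results are not consequences of known lower bounds for transformers with averaging or soft attention. Those of Kozachinskiy et al. (2026) and Hsu (2026) concern one layer. Those of Chen et al. (2024) rely on causal masking, and the same authors show that strong lower bounds for unrestricted unmasked transformers would imply new circuit lower bounds.

The closest work concerns $\mathsf{AC}^0$ circuits with few symmetric or threshold gates (Viola, 2007; Lovett and Srinivasan, 2011; Servedio and Tan, 2018). Lovett and Srinivasan give an explicit function that needs $n^{1-o(1)}$ symmetric gates or $n^{1/2-o(1)}$ threshold gates. We borrow the plan of this line of work: guess the outputs of the special gates, simplify the rest by a restriction, and finish with a communication argument. Its theorems do not yield ours, for two reasons. First, one of our hard languages is computed by a single parity gate over conjunctions. Second, a floating-point average is not a short message. One average of numbers $\pm2^j$ already tests two long strings for equality, so we must work with affine subspaces in place of rectangles. The algebraic form of our classification follows the example of Tesson and Thérien (2005) in communication complexity.

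## 2 Preliminaries

We fix notation, recall the algebra that we need, and define the resource to be measured.

### 2.1 Basic Notation and Definitions

We write $[n]=\{1,\dots,n\}$. The *density* $\mu(X)$ of a subset $X$ of a finite set is its probability under the uniform distribution.

**Precision.** As in Strobl (2023), the precision on inputs of length $n$ is $p=c_1\log n+c_0$, rounded to an even integer. With $q=2^{p/2-1}-1$, the set of *floats* is
$$\mathbb F_p=\{b\cdot2^z : b,z\in\mathbb Z,\ |b|,|z|\le q\}.$$
The truncation $[r]_p\in\mathbb F_p$ keeps the leading bits of $r$. We use two of its properties.

- **(T1)** It fixes every float and is constant on each connected component of $\mathbb R\setminus\mathbb F_p$.
- **(T2)** If $|r|\le q$, then $|[r]_p-r|\le2(|r|+1)/q$.

**Flat sets.** A subset of a finite product $D_1\times\dots\times D_m$ is *flat* if it has the form $\{z:\sum_i\phi_i(z_i)=0\}$, where the $\phi_i$ map into a rational vector space. Flatness is preserved when coordinates are fixed, restricted to subsets, relabelled by bijections, or grouped together.

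**Tilings and cells.** Let $D$ be finite with $|D|\ge2$. A *subcube* of $D^m$ fixes some coordinates and leaves the others free. A *$\delta$-tiling* is a family of disjoint subcubes, called tiles, such that each tile has at least $\delta m$ free coordinates and the uncovered points have density at most $2^{-\delta m}$. A set $X\subseteq D^m$ is a *$\delta$-cell* if, for some $\delta$-tiling, $X\cap Q$ is flat in $Q$ for every tile $Q$.

**Projections.** A *projection* is a map $D^m\to\Sigma^n$ in which each letter depends on at most one coordinate.

### 2.2 Finite monoids

Let $L\subseteq\Sigma^*$ be regular with syntactic morphism $\eta$. Choose $d\ge1$ with $\eta(\Sigma^d)=\eta(\Sigma^{2d})$. The *stable monoid* of $L$ is $M=\eta(\Sigma^d)\cup\{1\}$.

Fix $\omega\ge1$ such that $g^\omega$ is idempotent for all $g\in M$. For $x\ge0$, the element $g^{\omega+x}$ depends only on $x\bmod\omega$. For an idempotent $e$, let $G_e$ be the group of units of $eMe$. A product of elements of $eMe$ lies in $G_e$ exactly when every factor does. The monoid is *aperiodic* if every $G_e$ is trivial, and *solvable* if every $G_e$ is solvable.

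We write $x\mathrel{\mathcal R}y$ if $xM=yM$, and $x\mathrel{\mathcal L}y$ if $Mx=My$. In a finite monoid, if $xy$ is not $\mathcal R$-equivalent to $x$, then $MxyM\subsetneq MxM$. The mirror statement holds for $\mathcal L$.

**Definition 1 (Additive monoid).** $M$ is *additive* if the following hold for every idempotent $e$ and all $g,h,s,t,u\in M$.

- **(A1)** The group $G_e$ is commutative.
- **(A2)** If $esg^\omega ue\in G_e$, then $esg^{\omega+1}ue\in G_e$.
- **(A3)** Put $F(x,y)=esg^{\omega+x}th^{\omega+y}ue$. If $F(0,0)\in G_e$, then $F(0,0)F(1,1)=F(1,0)F(0,1)$.

These conditions can be checked from the multiplication table. Each of them fails for a simple solvable language with a neutral letter $c$. Condition (A1) fails for "the number of subsequences $ab$ is even", which is a parity of conjunctions. Condition (A2) fails for "every segment between consecutive $\#$'s has an even number of $a$'s". Condition (A3) fails for the modulo 3 language of the introduction.

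### 2.3 Transformers

A transformer has a constant dimension $k$ and constant numbers of layers and heads. Position $j$ starts with a vector $\mathsf{enc}(w_j,j)\in\mathbb F_p^k$. Each layer applies its heads to the current vectors $x_1,\dots,x_n$. It then replaces $x_i$ by a feed-forward function of $x_i$ and the head outputs at $i$. A predicate on the final vector at position $n$ gives the answer $T(w)$. There is no padding, and we disregard the empty string.

Our constructions lie within Strobl's model. They use $\mathsf{enc}(a,j)=(a,j,0,\dots,0)$ and linear-space computable functions. Our lower bounds allow the encoding, the scoring functions, the feed-forward functions and the predicate to be arbitrary, and to vary with $n$.

### 2.4 Attention

**Definition 2 (Average-hard attention head).** A head is given by a scoring function $\sigma\colon\mathbb F_p^k\times\mathbb F_p^k\to\mathbb F_p$. Let $\mathcal M_i$ be the set of positions $j$ that maximize $\sigma(x_i,x_j)$. The output at position $i$ is the componentwise truncation
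$$\Big[\frac1{|\mathcal M_i|}\sum_{j\in\mathcal M_i}x_j\Big]_p .$$

**Definition 3 (Number of averages).** An *average* of a head on an input is a set with at least two elements that occurs among $\mathcal M_1,\dots,\mathcal M_n$. For a transformer $T$, let $a_T(n)$ be the largest total number of averages, over all heads of all layers, on an input of length at most $n$.

Thus $a_T(n)=O(n)$ for every $T$. A set that many positions attend to is counted once, which makes the lower bounds stronger. In our constructions each average is used by only one position, so the theorems also hold if every use is counted.

## 3 Main results

We first show that a transformer with few averages covers its inputs with few cells. We then bound the size of flat sets, give the constructions, and combine these parts.

### 3.1 Few averages give few cells

The part of a transformer that does not average will be described by the following device.

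**Definition 4 (List network).** A *list network* over $D^m$ is a finite collection of functions on $D^m$, called nodes, arranged in levels. A node of the lowest level depends on at most one coordinate. Every other node is given by a finite sequence of rules. A rule reads at most two nodes of lower levels and, depending on their values, either passes or returns a value. At every point some rule must return, and the first one that does determines the value of the node.

There is no bound on the number of rules. The next lemma strengthens the restriction argument of Hahn (2020) from one subcube to a tiling. It is a variant of the multi-switching lemmas of Impagliazzo et al. (2012) and Håstad (2014). We prove it with the decoding method of Razborov (1995), using a random total assignment as in Kelley (2021).

**Lemma 1.** *For every $D$ and $\kappa\in\mathbb N$ there is $\delta>0$ such that the following holds for all large $m$. Every list network over $D^m$ with at most $\kappa$ levels and at most $\kappa m$ nodes has a $\delta$-tiling on each tile of which every node depends on at most one coordinate.*

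*Proof.* A *term* is a conjunction of at most two conditions $z_i=c$ on distinct coordinates. A *term list* is a sequence of labelled terms such that every point satisfies one of them. Its value is the label of the first satisfied term. We first prove the conclusion for a family of at most $\kappa m$ term lists.

Put $\Delta=|D|$ and $\rho=1/(16\Delta^6)$. Choose a constant $\ell$ with $2^\ell\ge3(1+16\kappa\ell/\rho)$, and let $r=\lfloor\rho m/(8\ell)\rfloor$ and $t=r\ell$.

*Chains.* Fix a list and a partial assignment. In one *step*, we take the first term that is not falsified, provided that it has a free coordinate, and give its free coordinates any values. A *chain* is a sequence of $\ell$ successive steps. If no chain exists, the restricted list has a decision tree of depth less than $2\ell$, so it depends on fewer than $\Delta^{2\ell}$ coordinates. Call the list *wide* if it depends on at least $\Delta^{2\ell}$ coordinates. A wide list has a chain, and further restriction never makes a list wide.

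*The process.* Let $J\subseteq[m]$, and let $\alpha$ assign the coordinates outside $J$. In each round, take the first wide list, choose a chain for it, and branch on all values of the coordinates that this chain assigns. A branch ends when no list is wide. Call $(J,\alpha)$ *bad* if some branch has at least $r$ rounds.

For a bad pair, fix such a branch. Its *record* consists of the list indices of the first $r$ rounds and some data for each of the $t$ terms in their chains. For each of the two possible conditions of a term, the record says whether its coordinate was free at that step. If so, it gives the value of that coordinate in the chain and its value on the branch. The list indices are nondecreasing, and $r\ge\rho m/(16\ell)$ for large $m$. Hence the number of records is at most
$$\binom{\kappa m+r}{r}(1+\Delta^2)^{2t}\le\big(3(1+16\kappa\ell/\rho)\big)^r(4\Delta^4)^t\le(8\Delta^4)^t .$$

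*Decoding.* A decoder receives a record and a point $z\in D^m$, but not $J$. At each step it finds the first term of the recorded list that the current point satisfies. It outputs the coordinates of this term that the record marks as free, and overwrites them with their chain values. At the end of a round, it overwrites the coordinates of that round with their branch values.

Each coordinate is assigned in at most one of the $t$ steps. Suppose that $z$ extends $\alpha$ and gives each such coordinate the value demanded by the term of its step. By induction, the decoder's current point extends the current partial assignment of the chain and agrees with $z$ elsewhere. It therefore satisfies the term of the current step and falsifies all earlier terms of the list. So the decoder outputs at least $t$ distinct coordinates, all of them in $J$. At least a fraction $\Delta^{-2t}$ of the extensions $z$ of $\alpha$ are of this kind.

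Now put each coordinate into $J$ independently with probability $\rho$. Choose $z$ uniformly and independently of $J$, and let $\alpha$ be its restriction. For a fixed record, the output of the decoder depends only on $z$. The probability that this output has at least $t$ elements and lies in $J$ is thus at most $\rho^t$. Consequently,
$$\Pr[(J,\alpha)\text{ is bad}]\le\Delta^{2t}(8\Delta^4)^t\rho^t=2^{-t}.$$
For large $m$ we have $|J|\ge\rho m/2$ with probability at least $1/2$. So we can fix such a $J$ for which at most a fraction $2^{1-t}=2^{-\Omega(m)}$ of the assignments $\alpha$ are bad.

*From few coordinates to one.* If $(J,\alpha)$ is not bad, every branch ends in a subcube with at least $\rho m/2-2\ell r\ge\rho m/4$ free coordinates and no wide list. Join two free coordinates if some list depends on both. This graph has at most $\kappa\Delta^{4\ell}m$ edges, so by Turán's theorem it has an independent set of size $\Omega(m)$. Splitting on all other coordinates gives the tiling.

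*Networks.* We proceed by induction on the levels. Suppose that, on each tile of a $\delta$-tiling, every node below some level depends on at most one coordinate. On a tile, each rule of that level depends on at most two coordinates, so each node of that level is a term list. Apply the first part inside each tile, with $\lceil\kappa/\delta\rceil$ in place of $\kappa$, and let $\delta'\le1$ be the resulting constant. The new tiles have at least $\delta\delta'm$ free coordinates and leave density at most $2^{-\delta m}+2^{-\delta\delta'm}$ uncovered. For large $m$ they form a $(\delta\delta'/2)$-tiling. ∎

To certify a truncated average, we replace inequalities by equations. This is the idea by which Hansen and Podolskii (2010) decompose threshold gates into exact threshold gates.

**Lemma 2.** *Let $v_1,\dots,v_n$ be integers with $|v_j|<2^N$, and put $S_t=\sum_j\lfloor v_j/2^t\rfloor$. Call a pair of integers $(t,s)$ decisive if $0\le t\le N$, $|s|\le3n$, and either $t=0$ or $|s|>n$. Some decisive pair satisfies $S_t=s$. For every such pair, $\sum_jv_j$ has the same sign as $s$, with zero counted as a sign.*

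*Proof.* We have $|S_N|\le n$ and $|S_{t-1}-2S_t|\le n$. Take the least $t$ with $|S_t|\le3n$. If $t>0$, then $|S_{t-1}|>3n$, and hence $|S_t|>n$. The claim about signs is immediate for $t=0$. For $t>0$ it follows from $2^tS_t\le\sum_jv_j<2^t(S_t+n)$. ∎

**Theorem 1.** *For every transformer $T$, every $D$ and every $\kappa\in\mathbb N$, there are $\delta>0$ and $C$ such that the following holds for all large $m$ and all $n$ with $m\le n\le\kappa m$. Let $w_1,w_2,\dots$ be at most $\kappa$ projections from $D^m$ to strings of length at most $n$. Then $D^m$ is a union of at most*
$$n^{C(a_T(n)+1)}$$
*$\delta$-cells, on each of which every answer $T(w_i(z))$ is constant. If $a_T(n)=0$, there is a $\delta$-tiling on each tile of which every answer depends on at most one coordinate.*

*Proof.* We first consider one projection $w$. We take its length to be $n$, since a smaller length only lowers the bounds.

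*Certificates.* The certificate of a point $z$ contains $T(w(z))$ and some data for each head. Suppose that the head has $r$ averages on $w(z)$. For the $s$-th average, choose a position that attends to it. Record the vector $u_s$ at this position, its maximal score $\theta_s$, and its head output $y_s$. The average is then the set $\{j:\sigma(u_s,x_j)=\theta_s\}$.

Any $r$ distinct sets have distinct intersections with some set of at most $r$ elements (Bondy, 1972). Indeed, as long as two intersections agree, we can add an element that separates them. Choose such a set of positions for the $r$ averages, and record the set $K$ of the vectors at these positions.

Finally, consider component $c$ of the exact mean over the $s$-th average. Let $b$ range over the largest float not above it and the smallest float not below it, where these exist. Put
$$v_j=\begin{cases}2^q(x_{j,c}-b)&\text{if }\sigma(u_s,x_j)=\theta_s,\\0&\text{otherwise.}\end{cases}\tag{1}$$
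These are integers of absolute value less than $2^{3q+1}$. Record $b$ and a decisive pair from Lemma 2.

A certificate has $O((a_T(n)+1)\log n)$ bits, so at most $n^{O(a_T(n)+1)}$ certificates arise.

*Simulation.* Fix a certificate that arises from some point. We build a list network that tries to run $T$ on $w(z)$ for an arbitrary $z$, reading the averages from the certificate. The lowest level holds the encoded letters. Given nodes for the vectors $x_1,\dots,x_n$ that enter a layer, we add three nodes for each head and each position $i$.

1. The first node runs through the floats $\theta$ in decreasing order and, for each, through all $j$. At the first pair with $\sigma(x_i,x_j)=\theta$, it returns $(x_i,\theta,j,x_j)$.
2. The second node runs through all other positions. It returns the same data, together with a bit that says whether another position has score $\theta$.
3. If there is no tie, the third node returns $x_j$. Otherwise it looks for the index $s$ such that
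$$\sigma(x_i,v)=\theta\iff\sigma(u_s,v)=\theta_s\tag{2}$$
holds for all $v\in K$. There is at most one such index, and it is determined by the value of the second node. The node then runs through all positions $j'$ and checks (2) for $v=x_{j'}$. It returns $y_s$ if $s$ exists and every check succeeds. Otherwise it returns an error, which later nodes treat as the zero vector.

Every rule reads at most two nodes. A constant number of further nodes per position collect the head outputs one at a time and apply the feed-forward function. A last node gives the answer. The network has $O(1)$ levels and $O(n)=O(m)$ nodes.

*The cell.* Let $X$ be the set of points at which the number of errors is zero, the simulated answer is the recorded one, and the integers (1), formed from the simulated vectors, satisfy the equations of all recorded decisive pairs. Each of these conditions says that a sum of functions of single nodes equals a constant. By Lemma 1, $X$ is a $\delta$-cell.

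Every point lies in the cell of its own certificate. Here we use that $K$ consists of vectors that occur in the run, so each tied position finds the index of its own average.

Conversely, let $z\in X$, and assume inductively that the simulated vectors entering a layer are the true ones. Without a tie, the simulated output is correct by (T1). With a tie, the checks ensure that $\mathcal M_i=\{j:\sigma(u_s,x_j)=\theta_s\}$. By Lemma 2, each component of the mean over this set compares with the recorded floats exactly as it did in the run that produced the certificate. By (T1), the truncated mean is $y_s$. Hence the whole simulation is correct, and $T(w(z))$ is the recorded answer.

For several projections, we use tuples of certificates, take the union of the networks, and impose all the conditions. If $a_T(n)=0$, the network is correct at every point, and the last claim is Lemma 1 applied to the answer nodes. ∎

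### 3.2 The size of flat sets

Let $U$ be a finite-dimensional unitary representation of a finite group $G$, and let $F\colon\mathcal X\times\mathcal Y\to G$ for finite sets $\mathcal X,\mathcal Y$. For vector-valued functions $f$ on $\mathcal Y$, consider the operator
$$(\mathcal K_Ff)(x)=\mathbb E_y\,U(F(x,y))f(y).$$
Let $\|F\|$ be its norm between the $L^2$ spaces of the uniform distributions. By Jensen's inequality, $\|F\|\le1$. Equality requires a nonzero $f$ such that, for every $x$, the vector $U(F(x,y))f(y)$ does not depend on $y$.

The next lemma adapts the usual spectral bound for rectangles. Communication lower bounds for products in noncommutative groups go back to Raymond et al. (1998).

**Lemma 3.** *Let $F_b\colon\mathcal X_b\times\mathcal Y_b\to G$ for $b\in[r]$. If $X\subseteq\prod_b\mathcal X_b\times\prod_b\mathcal Y_b$ is flat and $F_1(x_1,y_1)\cdots F_r(x_r,y_r)$ is constant on $X$, then $\mu(X)\le\prod_b\|F_b\|$.*

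*Proof.* Let $F$ be the product and $g$ its value on $X$. The operator $\mathcal K_F$ is the composition of the $\mathcal K_{F_b}$, each acting with the other coordinates held fixed. So its norm is at most $\lambda=\prod_b\|F_b\|$.

Since $X$ is flat, it is defined by an equation $\Phi(x)=\Psi(y)$. It is the union of the rectangles $I_c\times J_c$, where $I_c=\Phi^{-1}(c)$ and $J_c=\Psi^{-1}(c)$. For a unit vector $v$,
$$\mu(I_c)\mu(J_c)=\langle\mathbf 1_{I_c}U(g)v,\ \mathcal K_F(\mathbf 1_{J_c}v)\rangle\le\lambda\sqrt{\mu(I_c)\mu(J_c)}.$$
The sets $I_c$ are disjoint, and so are the sets $J_c$. Summing over $c$ and applying Cauchy–Schwarz gives $\mu(X)\le\lambda$. ∎

A failure of (A2) leads to a problem that resembles equality. Equality of two strings is itself a flat condition, so Lemma 3 does not help. We show that the version with three summands is far from flat. The proof uses the principle that a sum with one very likely value has few typical values, which is familiar from subset sums (Nederlof et al., 2021; Jain et al., 2021).

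**Lemma 4.** *For every $\omega\ge2$ there is $\gamma>0$ such that the following holds for all large $r$. Let $X\subseteq\mathbb Z_\omega^{3r}$ be flat. Suppose that no $(x,y,z)\in X$ has an index $b\in[r]$ with $x_b+y_b+z_b=1$. Then $E=\{(x,y):(x,y,-x-y)\in X\}$ has density less than $\exp(-\gamma^2r)$.*

*Proof.* Let $\gamma\le1/4$, and suppose that $\mu(E)\ge\exp(-\gamma^2r)$. Write the equation of $X$ as $\Phi(x)+\Psi(y)+\Xi(z)=0$, where each of the three maps is a sum of functions of single coordinates. The function
$$S(x,y)=\Phi(x)+\Psi(y)+\Xi(-x-y)=\sum_bS_b(x_b,y_b)$$
vanishes on $E$.

Let $R(x,y)$ be the least number of pairs $(x_b,y_b)$ that must be changed to reach $E$. Changing one pair changes $R$ by at most 1. By the inequality of McDiarmid (1989), a deviation of at least $t$ from the mean in a given direction has probability at most $\exp(-2t^2/r)$. Since $R=0$ on $E$, this gives $\mathbb ER\le\gamma r$. A second application gives $\Pr[R>2\gamma r]\le\exp(-2\gamma^2r)$.

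If $R(x,y)\le2\gamma r$, then $S(x,y)$ is a sum of at most $2\gamma r$ differences $S_b(\alpha)-S_b(\beta)$ with distinct indices $b$. There are at most $N=(2^{H(2\gamma)}\omega^{8\gamma})^r$ such sums, where $H$ is the binary entropy function.

Call $(x,y)$ *typical* if $R(x,y+j\mathbf 1)\le2\gamma r$ for all $j\in\mathbb Z_\omega$, where $\mathbf 1=(1,\dots,1)$. The other pairs have density at most $\omega\exp(-2\gamma^2r)$, which is at most $\mu(E)/2$ for large $r$. As $j$ varies, each coordinate of $y+j\mathbf 1$ and of $-x-y-j\mathbf 1$ takes every value once. Therefore
$$\sum_{j\in\mathbb Z_\omega}S(x,y+j\mathbf 1)=\omega\,\Phi(x)+\text{constant}.$$
We can divide by $\omega$ in a rational vector space, so $\Phi(x)$ takes at most $N^\omega$ values on typical pairs.

It follows that there is a set $P\subseteq\mathbb Z_\omega^r$ of density at least $\mu(E)/(2N^\omega)$ on which $\Phi$ is constant, and whose elements are first components of pairs in $E$. Fix $(x,y)\in E$ with $x\in P$. For every $x'\in P$ we have $(x',y,-x-y)\in X$, and hence $x'_b\ne x_b+1$ for all $b$. Thus
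$$\tfrac12\exp(-\gamma^2r)\big(2^{H(2\gamma)}\omega^{8\gamma}\big)^{-\omega r}\le\mu(P)\le(1-1/\omega)^r .$$
This is false if $\gamma$ is small enough and $r$ is large. ∎

### 3.3 Constructions

In our constructions every vector retains its position, and $k$ and $p$ are chosen large enough. We use two operations.

- **Selection.** Position $i$ can read the last position $j$ that satisfies a condition on $x_i$ and $x_j$. It uses the score $j$ if the condition holds and $-j$ otherwise. In particular, every position can learn $n$. Replacing the score $j$ by $n+1-j$ gives the first such position. No tie occurs.
- **Summation.** With one average, a position can add polynomially bounded integers over an interval whose endpoints it knows. It multiplies the head output by the length of the interval and rounds, which is exact by (T2).

A position that has no use for a head attends only to itself. The next lemma is the construction of Liu et al. (2023), with the averages counted.

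**Lemma 5.** *Let $N$ be a solvable finite monoid. Suppose that $r$ positions are marked and hold elements of $N$. A constant number of layers can compute, at every marked position, the product of the elements before it. They use $O(r)$ averages, and none if $N$ is aperiodic. The same holds for the product of the elements after it.*

*Proof.* Consider the automaton on $N$ given by right multiplication. By the theorem of Krohn and Rhodes (1965), it is a homomorphic image of a subautomaton of a cascade with two kinds of components. The first kind has two states, and each input either keeps or resets the state. The second kind is a counter modulo a prime, and it is not needed if $N$ is aperiodic. The input of a component depends only on the current element and the states of earlier components.

We compute the components in order. The state of a reset component is found by selecting the last earlier reset. The state of a counter is found by summing the earlier increments, which takes one average per marked position. Products after a position are symmetric. ∎

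For additive monoids, all counting can be postponed to the end. Let $\approx$ be the least congruence on $M$ with $g^\omega\approx g^{\omega+1}$ for all $g$. The quotient $M/{\approx}$ is aperiodic. For a string $v=v_1\cdots v_n$ of elements of $M$, write $\overline v$ for its product. The *type* of position $i$ consists of $v_i$ and the $\approx$-classes of $\overline{v_1\cdots v_{i-1}}$ and $\overline{v_{i+1}\cdots v_n}$. The *profile* of $v$ consists of the class of $\overline v$ and the number of positions of each type modulo $\omega$. There are finitely many profiles.

**Lemma 6.** *Let $M$ be additive and $s,t\in M$.*

1. *If $x\approx x'$ and $sx\mathrel{\mathcal R}s$, then $sx'\mathrel{\mathcal R}s$. The mirror statement holds for $\mathcal L$.*
2. *If $v$ and $v'$ have the same profile, $s\overline vt\mathrel{\mathcal R}s$ and $s\overline vt\mathrel{\mathcal L}t$, then $s\overline vt=s\overline{v'}t$.*

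*Proof.* Two elements are congruent exactly when they are joined by a sequence of steps $ag^\omega b\leftrightarrow ag^{\omega+1}b$. Applying (A2) with $sg,sg^2,\dots$ in place of $s$ shows that its implication can be reversed. Hence, for an idempotent $e$, the condition $exe\in G_e$ depends only on the class of $x$.

By (A1), we may write the operation of $G_e$ additively. If $x\approx x'$, $y\approx y'$ and $exye\in G_e$, then
$$exye-ex'ye=exy'e-ex'y'e.\tag{3}$$
For one step from $x$ to $x'$ and one from $y$ to $y'$, this is (A3). The general case follows by summing over the grid formed by two sequences of steps.

For the first statement, choose $y$ with $sxy=s$ and put $e=(xy)^\omega$. Then $se=s$ and $exye\in G_e$. So $ex'ye$ has an inverse $z$ in $G_e$, and $sx'(yez)=s(ex'ye)z=s$. The mirror statement is proved symmetrically.

We next claim that, if $v$ and $v'$ have the same profile,
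$$e\overline vue\in G_e\quad\text{implies}\quad e\overline vue=e\overline{v'}ue.\tag{4}$$
Write $\langle x\rangle=exue$. Let $\hat x$ be a fixed representative of the class of $x$, with $\hat1=1$. Put $x_i=\overline{v_1\cdots v_i}$ and $y_i=\overline{v_{i+1}\cdots v_n}$. By telescoping and then by (3),
$$\langle\overline v\rangle-\langle\hat x_n\rangle=\sum_{i=1}^n\big(\langle\hat x_{i-1}v_iy_i\rangle-\langle\hat x_iy_i\rangle\big)=\sum_{i=1}^n\big(\langle\hat x_{i-1}v_i\hat y_i\rangle-\langle\hat x_i\hat y_i\rangle\big).$$
Every argument of $\langle\cdot\rangle$ here is congruent to $\overline v$, so all terms lie in $G_e$. The $i$-th summand on the right depends only on the type of position $i$, and its order divides $\omega$. The same formula applies to $v'$, which proves (4).

For the second statement, put $x=\overline v$ and $x'=\overline{v'}$. Choose $y,y'$ with $sxty=s$ and $y'sxt=t$, and let $e=xy's$. Then $se=sx(y'sxt)y=s$, so $e$ is idempotent. Moreover, $extye=xy'(sxty)e=e\in G_e$. By (4) with $u=ty$, we obtain $extye=ex'tye$. Multiply this equation by $s$ on the left and by $xt$ on the right. Since $se=s$ and
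$$tyext=tyx(y'sxt)=tyxt=y'(sxty)xt=t,$$
the result is $sxt=sx't$. ∎

**Lemma 7.** *Let $M$ be additive, and suppose that some positions are marked and hold elements of $M$. A constant number of layers can compute their product at position $n$ with at most one average.*

*Proof.* We give a recursive procedure that evaluates a string $v=v_1\cdots v_r$ of consecutive marked elements. If $v$ is empty, it returns 1.

Otherwise, start with $i=0$ and $s=1$. Search for the least $j>i$ such that $s\,\overline{v_{i+1}\cdots v_j}$ is not $\mathcal R$-equivalent to $s$. If there is one, evaluate $v_1\cdots v_{j-1}$ recursively, set $s=\overline{v_1\cdots v_j}$ and $i=j$, and repeat. After at most $|M|$ searches, we have the least $i$ with $\overline{v_1\cdots v_i}\mathrel{\mathcal R}\overline v$, and $s$ is this product. Symmetrically, find the greatest $i'\le r+1$ such that $t=\overline{v_{i'}\cdots v_r}$ satisfies $t\mathrel{\mathcal L}\overline v$, together with $t$.

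If $i'\le i$, evaluate $v_{i+1}\cdots v_r$ recursively and multiply by $s$ on the left. If $i'>i$, request the profile of $v_{i+1}\cdots v_{i'-1}$. By Lemma 6(2), this profile together with $s$ and $t$ determines $\overline v$.

Each recursive call concerns a prefix whose product is not $\mathcal R$-equivalent to $\overline v$, or a suffix whose product is not $\mathcal L$-equivalent to $\overline v$. That product generates a strictly larger two-sided ideal than $\overline v$. The recursion therefore has depth at most $|M|$, and the total number of searches and requests is bounded by a constant.

By Lemma 6(1), a search needs only prefix or suffix products in $M/{\approx}$ within an interval. Lemma 5 and one selection perform it without averages and give the result to every position.

Each request has finitely many possible replies. The transformer runs the procedure for all sequences of replies, cutting off each run at the constant bound. This produces a constant number of intervals, which include all those requested in the true run. For each interval, Lemma 5 gives the class of its product and the types of its positions, again without averages. Every position stores an indicator for each pair of an interval and a type. One average over $[n]$ sums all these indicators at once. Position $n$ then knows all the profiles and can follow the true run. ∎

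### 3.4 Regular languages

**Theorem 2.** *Let $L$ be a regular language with stable monoid $M$.*

1. *$L$ is decided by a transformer without averages if and only if $M$ is aperiodic.*
2. *If $M$ is additive, then $L$ is decided by a transformer $T$ with $a_T(n)\le1$.*
3. *If $M$ is solvable, then $L$ is decided by a transformer $T$ with $a_T(n)=O(n/\log n)$.*
4. *If $M$ is not additive, then every transformer $T$ that decides $L$ has $a_T(n)=\Omega(n/\log n)$.*

*Proof.* **Upper bounds.** Mark every $d$-th position. By selection, each marked position reads the $d$ letters that end there and computes their image in $M$. Position $n$ reads the fewer than $d$ letters left over. It remains to multiply the marked elements. Lemma 5 does this in the aperiodic case, and Lemma 7 in the additive case.

For the third statement, number the elements of $M$ from $0$ to $|M|-1$, and divide the marked positions into consecutive groups of $\lceil\log n\rceil$. The $j$-th position of a group multiplies its number by $|M|^j$. The sum over a group is polynomially bounded and encodes all its elements. With one average, the last position of the group obtains this sum and computes the product of the group. Lemma 5 then multiplies the $O(n/\log n)$ products.

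**Set-up for the lower bounds.** Let $T$ decide $L$. Consider a map $W\colon D^m\to M$ that is a product of at most $7m$ factors. Each factor is either a constant in $M$ or a function of one coordinate with values in $\eta(\Sigma^d)$. Note that $\eta(\Sigma^d)$ contains every nontrivial subgroup of $M$ and all positive powers of every element other than 1.

Represent each factor by a string of length $d$, or by the empty string for the constant 1. This gives a projection $w$ with $\eta(w(z))=W(z)$. Since $\eta$ is syntactic, $W(z)$ is determined by the answers of $T$ on $w(z)$ in a fixed finite set of two-sided contexts. By Theorem 1, with $n=7dm+O(1)$, the set $D^m$ is covered by $n^{O(a_T(n)+1)}$ $\delta$-cells on each of which $W$ is constant. The constant $\delta$ depends on $T$, $L$ and $D$, but not on $W$.

If $M$ contains a nontrivial group $G$, take $D=G$ and $W(z)=z_1\cdots z_m$. This map depends on every free coordinate of every tile. By the last claim of Theorem 1, $T$ must use an average. This completes the first statement.

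For the fourth statement, we show that $2^{\Omega(m)}$ cells are needed for all large multiples $m$ of some constant. This suffices because $a_T$ is nondecreasing. When we divide the coordinates into blocks of size $B$, we call a block *rich* in a tile if it has at least $\delta B/2$ free coordinates. The other blocks contain at most $\delta m/2$ free coordinates in total, so
$$\text{every tile has at least }\delta m/(2B)\text{ rich blocks.}\tag{5}$$

**Case 1: (A1) fails.** Let $D=G_e$ be noncommutative, and let $W(z)=z_1\cdots z_m$. Split a tile into subcubes with exactly $3r$ free coordinates, where $r=\lfloor\delta m/3\rfloor$. Relabel each free coordinate so that it absorbs the fixed factors before it. Up to a constant last factor, $W$ becomes a product of $r$ copies of $F((x,x'),y)=xyx'$.

Let $U$ be an irreducible unitary representation of $G_e$ of dimension greater than 1, and suppose that $\|F\|=1$. Then some nonzero $f$ satisfies $U(xyx')f(y)=U(xx')f(e)$ for all $x,x',y$. Taking $x'=e$ gives $f(y)=U(y^{-1})f(e)$. So $f(e)$ is nonzero and is fixed by every $U(x'^{-1}yx'y^{-1})$. The vectors fixed by the commutator subgroup form an invariant subspace, which must then be the whole space. Thus $U$ factors through a commutative group, a contradiction.

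Hence $\|F\|<1$. By Lemma 3, each cell has density at most $\|F\|^r+2^{-\delta m}=2^{-\Omega(m)}$.

**Case 2: (A2) fails.** Let $e,s,g,u$ witness the failure. Then $g\ne1$ and $\omega\ge2$. Put $D=\mathbb Z_\omega$, and choose a constant $B$ with $\delta B\ge6$ and $\omega^{1/B}\le2^{\delta/2}$. Let $W$ be the product, over all blocks $(z_1,\dots,z_B)$, of
$$es\,g^{\omega+z_1}\cdots g^{\omega+z_B}\,ue .$$
This factor lies in $G_e$ if the sum of the block is 0, and outside $G_e$ if the sum is 1. Let $Y$ be the set of points at which every block has sum 0, so that $\mu(Y)=\omega^{-m/B}\ge2^{-\delta m/2}$. If a cell $X$ meets $Y$, then $W\in G_e$ throughout $X$. So no point of $X$ has a block with sum 1.

By (5), we can split a tile into subcubes whose free coordinates consist of three from each of $r=\lceil\delta m/(2B)\rceil$ blocks. Consider such a subcube $Q$ that meets $Y$. After translating one coordinate per block, these block sums are $x_b+y_b+z_b$, and $Y\cap Q$ is given by $x+y+z=0$. By Lemma 4, $X$ contains at most a fraction $\exp(-\gamma^2r)$ of $Y\cap Q$. Adding the uncovered points gives
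$$\frac{\mu(X\cap Y)}{\mu(Y)}\le\exp(-\gamma^2r)+2^{-\delta m/2}=2^{-\Omega(m)}.$$
So $2^{\Omega(m)}$ cells are needed to cover $Y$.

**Case 3: (A1) and (A2) hold, but (A3) fails.** Let $e,g,h,s,t,u$ and $F$ witness the failure. Then $g,h\ne1$, and by (A2) the map $F$ sends $\mathbb Z_\omega^2$ into the commutative group $G_e$. Choose a character $U$ of $G_e$ that separates $F(0,0)F(1,1)$ from $F(1,0)F(0,1)$. If $\|F\|=1$, then $U(F(x,y))$ is a function of $x$ times a function of $y$, contrary to this choice. So $\|F\|<1$.

Put $D=\mathbb Z_\omega^2$, and choose a constant $B$ with $\delta B\ge4$. Let $W$ be the product, over all blocks $((x_1,y_1),\dots,(x_B,y_B))$, of
$$es\,g^{\omega+x_1}\cdots g^{\omega+x_B}\,t\,h^{\omega+y_1}\cdots h^{\omega+y_B}\,ue=F\Big(\sum_ix_i,\sum_iy_i\Big).$$
In each rich block of a tile, keep the first component of one free coordinate and the second component of another. Fix everything else in an arbitrary way. After translation, $W$ is a constant times a product of copies of $F$, one for each rich block, and the cell is still flat. By Lemma 3 and (5), each cell has density at most $\|F\|^{\delta m/(2B)}+2^{-\delta m}=2^{-\Omega(m)}$. ∎

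If $M$ is not solvable, then $L$ is $\mathsf{NC}^1$-complete (Barrington, 1989; Barrington et al., 1992), so no transformer decides it unless $\mathsf{TC}^0=\mathsf{NC}^1$. Barring this collapse, Theorem 2 determines the number of averages, up to a constant factor, for every regular language that a transformer can decide.

### 3.5 Beyond regular languages

**Theorem 3.** *Let $a(n)\ge1$ be a nondecreasing, unbounded integer function that is computable in space $O(\log n)$ and satisfies $a(n)=o(n/\log n)$. There is a language that some transformer decides with $O(a(n))$ averages, and for which every transformer needs $\Omega(a(n))$ averages.*

*Proof.* For $n\ge8$, let $B$ be the least integer with $8\le B\le n$ and $\lfloor n/B\rfloor\lceil\log B\rceil\le a(n)\lceil\log n\rceil$. Put $b=\lfloor n/B\rfloor$ and $P=\lfloor B^{1/3}\rfloor$. Since $a(n)=o(n/\log n)$, we have $B\to\infty$. The minimality of $B$ then gives
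$$b\log B=\Theta(a(n)\log n).\tag{6}$$
The alphabet is $\{0,1\}^2$. Divide the first $bB$ positions into $b$ blocks of size $B$. Let $\xi_i$ and $\zeta_i$ be the sums of the first and of the second components in block $i$. The language consists of the strings of length at least 8 with
$$\sum_{i=1}^b\xi_i\zeta_i\equiv0\pmod P .$$

For the upper bound, form groups of $\lceil\log n/\log B\rceil$ consecutive blocks, and give the $j$-th block of a group the weight $(B+1)^j$. The weights are polynomially bounded, so one average yields all $\xi_i$ and $\zeta_i$ of a group. The last position of each group computes the contribution of the group, and one further average adds these contributions. By (6), this takes $O(a(n))$ averages.

For the lower bound, let $T$ decide the language. Apply Theorem 1 with $D=\{0,1\}^2$ and $m=bB\ge n/2$, using the projection that fixes the remaining letters.

We need the fact that a sum of $K$ fair bits lies in any given residue class modulo $P$ with probability within $1/\sqrt K$ of $1/P$. To see this, note that the binomial distribution is unimodal with maximum at most $1/\sqrt K$. It is therefore a nonnegative combination of indicators of intervals with total coefficient at most $1/\sqrt K$. In an interval, the sizes of two residue classes differ by at most one.

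For large $n$, it follows that $\xi_1\equiv1$ with probability at least $1/(2P)$. Given this and all other sums, $\zeta_1$ makes the string accepted with probability at least $1/(2P)$. So the accepted points have density at least $1/(4P^2)\ge1/n$.

Now take an accepting cell and one of its tiles. Put $K=\lfloor\delta B/4\rfloor$, which is at least $P^2$ for large $n$. In each rich block, keep the first components of $K$ free coordinates and the second components of $K$ others. Fix everything else in an arbitrary way. A rich block then contributes a map $F_i\colon\{0,1\}^K\times\{0,1\}^K\to\mathbb Z_P$ with value $\xi_i\zeta_i$. Each of $\xi_i$ and $\zeta_i$ takes any given residue with probability at most $2/P$.

Use the character $U(c)=\exp(2\pi\mathrm ic/P)$. The Fourier matrix $(U(\xi\zeta))_{\xi,\zeta\in\mathbb Z_P}$ has spectral norm $\sqrt P$. For a function $f$ on $\{0,1\}^K$, Cauchy–Schwarz shows that the vector $(\mathbb E[f\,\mathbf 1_{\zeta_i\equiv c}])_{c\in\mathbb Z_P}$ has Euclidean norm at most $\sqrt{2/P}\,\|f\|_2$. The same holds for $\xi_i$. Hence $\|F_i\|\le2/\sqrt P$.

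By Lemma 3, (5) and (6), the cell has density at most
$$(2/\sqrt P)^{\delta b/2}+2^{-\delta m}=2^{-\Omega(b\log B)}=n^{-\Omega(a(n))}.$$
The accepting cells cover density at least $1/n$, so $C(a_T(n)+1)+1=\Omega(a(n))$. Since $a(n)\to\infty$, we conclude that $a_T(n)=\Omega(a(n))$. ∎

## 4 Conclusions and Future Directions

This paper has shown that the number of averages is a resource that no constant amount of depth, heads or dimension can replace. Regular languages need none, one, or at least on the order of $n/\log n$ averages, while other languages realize the growth rates in between. Below $n/\log n$ averages, tight lower bounds are thus available for unmasked transformers of every constant depth.

One direction for further work is polynomial padding. Lemma 1 needs the number of positions to be linear in the input length, and the classification does change without this assumption. With a padding position for each pair of letters, one average counts the subsequences $ab$. We do not know which regular languages can be decided with one average in that setting.

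A second direction is the range between $n/\log n$ and $n$. A certificate for that many averages is as long as the input, so Theorem 1 gives no information. It remains open whether every average-hard attention transformer has an equivalent one that takes only $O(n/\log n)$ averages.
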